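# A direct proof of the input estimation theorem in inverse DEA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hadi-Vencheh, Foroughi and Soleimani-damaneh (2008) showed how to estimate the inputs of a Decision Making Unit (DMU) whose outputs increase: every strongly efficient solution of a certain multiple objective linear program preserves the efficiency index. We give a short direct proof under their assumptions, namely positive data and any of the CCR, BCC, FG and ST models. The original DEA model selects one input, and strong efficiency is applied to that input alone. No case distinction, step length or duality is needed. We also prove a version with preference cones, in which strong efficiency is taken in the cone order, and show that the componentwise order does not suffice there.

*Keywords:* Data Envelopment Analysis (DEA); Inverse DEA; Multiple Objective Linear Programming (MOLP)

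## 1. Introduction

Data envelopment analysis (DEA) assigns an efficiency index to each member of a group of DMUs. Inverse DEA, introduced by Wei et al. (2000), holds the index fixed and asks which inputs should accompany a prescribed rise in outputs. The candidates are described by an MOLP. Hadi-Vencheh et al. (2008) found that a weakly efficient solution of this MOLP can change the index. Their main theorem states that a strongly efficient solution cannot.

The subject has since developed in several directions; see the review by Emrouznejad et al. (2023). Ghiyasi (2015) revised the arguments for an inverse model with variable returns to scale, and Ghiyasi (2019) simplified the model used to check the index of the changed unit. Ghobadi (2019) and Ghomi et al. (2021) treated inter-temporal and stochastic data, respectively.

The difficulty in the theorem is the requirement that no input fall below its present level. Without it there is a familiar argument: if the index had dropped, one could scale down the whole estimated input vector and contradict efficiency. This fails as soon as one estimated input equals its present level. Hadi-Vencheh et al. (2008) therefore proceed as follows. They eliminate the changed unit from the reference set and suppose that the index has dropped. They then distinguish two cases, according to whether any input has increased. In the second case they define a step length as the smaller of two minima, use it to construct a perturbed vector piecewise, and verify that this vector is feasible.

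We keep their elimination step, which we verify in full, and replace everything after it by one observation. For any combination of units that produces the new outputs, optimality in the *original* DEA model supplies an input for which the lower bound is automatically respected. Strong efficiency, applied to this one input, gives the required inequality directly. We know of no shorter proof of the full theorem, although our line-by-line comparison is confined to the proof of 2008.

Section 2 fixes the notation. Section 3 proves the theorem and its companion for weakly efficient solutions. Section 4, which is not needed for the main result, treats preference cones. Section 5 follows the proof through a real data set.

## 2. Statement of the problem

There are $n$ DMUs. Unit $j$ has an input vector $X_j=(x_{1j},\dots,x_{mj})^t>0$ and an output vector $Y_j>0$ in $\mathbb R^s$. Let $X$ and $Y$ be the matrices with these columns, and let $e$ be the row vector of $n$ ones. Vector inequalities are componentwise. Put

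$$\Lambda=\{\lambda\in\mathbb R^n:\ \lambda\ge0,\ 1-e\lambda\in C\},$$

where $C$ is $\mathbb R$, $\{0\}$, $[0,\infty)$ or $(-\infty,0]$. These choices give the CCR, BCC, FG and ST models, respectively, and are exactly the cases encoded by $\delta_1,\delta_2,\delta_3$ in Hadi-Vencheh et al. (2008). Each $C$ is closed under addition and under multiplication by nonnegative numbers.

**Definition 1.** The *efficiency index* $\theta_I$ of $\mathrm{DMU}_o$ is the optimal value of

$$(P_I)\qquad \min\ \theta\quad\text{s.t.}\quad X\lambda\le\theta X_o,\quad Y\lambda\ge Y_o,\quad \lambda\in\Lambda .$$

We have $0<\theta_I\le1$. Indeed, $\theta=1$ is feasible with the $o$th unit vector, and every feasible $\lambda$ is nonzero, so that $X\lambda>0$.

Let the outputs of $\mathrm{DMU}_o$ rise to $\beta\ge Y_o$. The new inputs are estimated from

$$(V_I)\qquad \min\ (\alpha_1,\dots,\alpha_m)\quad\text{s.t.}\quad X\lambda\le\theta_I\alpha,\quad Y\lambda\ge\beta,\quad \alpha\ge X_o,\quad\lambda\in\Lambda .$$

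**Definition 2.** A feasible solution $(\alpha^*,\lambda^*)$ of $(V_I)$ is *strongly efficient* if no feasible $(\alpha,\lambda)$ has $\alpha\le\alpha^*$ and $\alpha\ne\alpha^*$. It is *weakly efficient* if no feasible $(\alpha,\lambda)$ has $\alpha<\alpha^*$.

The changed unit $(\alpha^*,\beta)$ is added to the sample, with weight $\mu$, and is evaluated by

$$(P_I^+)\qquad
\begin{aligned}
\min\ \theta\quad\text{s.t.}\quad & X\lambda+\mu\alpha^*\le\theta\alpha^*,\qquad Y\lambda+\mu\beta\ge\beta,\\
&\lambda\ge0,\quad\mu\ge0,\quad 1-e\lambda-\mu\in C .
\end{aligned}$$

The problem is to show that this program again has optimal value $\theta_I$.

## 3. Direct solution

The following is the main theorem of Hadi-Vencheh et al. (2008). Both inefficient units and units with $\theta_I=1$ are covered.

**Theorem 1.** *If $(\alpha^*,\lambda^*)$ is a strongly efficient solution of $(V_I)$, then $(P_I^+)$ has optimal value $\theta_I$.*

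**Proof.** The triple $(\theta_I,\lambda^*,0)$ is feasible for $(P_I^+)$. Let $(\theta,\lambda,\mu)$ be any feasible triple with $\theta\le\theta_I$; we show that $\theta\ge\theta_I$. Put $\bar\lambda=\lambda+\mu\lambda^*\ge0$ and $z=X\bar\lambda$. Since $X\lambda^*\le\theta_I\alpha^*\le\alpha^*$, $Y\lambda^*\ge\beta$ and $1-e\bar\lambda=(1-e\lambda-\mu)+\mu(1-e\lambda^*)\in C$, we have

$$z\le\theta\alpha^*,\qquad Y\bar\lambda\ge\beta,\qquad\bar\lambda\in\Lambda. \tag{1}$$

As $\beta\ge Y_o$, the pair $(\max_i z_i/x_{io},\ \bar\lambda)$ is feasible for $(P_I)$. Hence $z_i/\theta_I\ge x_{io}$ for some $i$. Replace the $i$th entry of $\alpha^*$ by $z_i/\theta_I$. By (1) and $\theta\le\theta_I$, the resulting vector, together with $\bar\lambda$, is feasible for $(V_I)$. Strong efficiency forbids this entry to have decreased, so

$$\theta_I\alpha_i^*\le z_i\le\theta\alpha_i^* .$$

Dividing by $\alpha_i^*>0$ gives $\theta_I\le\theta$. □

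The second theorem of the same paper reduces to the same final inequality. This time the input is selected by weak efficiency.

**Theorem 2.** *If $(\alpha^*,\lambda^*)$ is a weakly efficient solution of $(V_I)$ and $\alpha^*>X_o$, then $(P_I^+)$ has optimal value $\theta_I$.*

**Proof.** The first paragraph of the preceding proof uses only the feasibility of $(\alpha^*,\lambda^*)$, so (1) holds again. The vector with entries $\max\{x_{io},z_i/\theta_I\}$, together with $\bar\lambda$, is feasible for $(V_I)$. By weak efficiency, $\alpha_i^*\le\max\{x_{io},z_i/\theta_I\}$ for some $i$. Since $\alpha_i^*>x_{io}$, this gives $\theta_I\alpha_i^*\le z_i\le\theta\alpha_i^*$. □

## 4. Extension

Following Yan et al. (2002), Hadi-Vencheh et al. (2008, Theorems 3 and 4) state analogues of these results for preference cones and omit the proofs. They do not write out the cone version of $(P_I^+)$, nor do they redefine efficiency. We specify both, because the order in which efficiency is understood matters.

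Let $V\subset\mathbb R^m_+$, $U\subset\mathbb R^s_+$ and $K\subset\mathbb R^n_+$ be convex cones, with negative polar cones $V^*$, $U^*$ and $K^*$. Write $x\preceq x'$ for inputs if $x'-x\in-V^*$, and $y\preceq y'$ for outputs if $y'-y\in-U^*$. These relations are transitive, are implied by $\le$, and are preserved by addition and by nonnegative scaling.

Form $(\widehat P_I)$, $(\widehat V_I)$ and $(\widehat P_I^+)$ from the programs of Section 2 by using $\preceq$ in all input and output inequalities and by replacing $\lambda\ge0$ with $\lambda\in-K^*$. The weight of the changed unit remains subject to $\mu\ge0$. Assume that $Y_o\preceq\beta$ and that $(\widehat P_I)$ has a finite optimal value $\hat\theta$, which takes the place of $\theta_I$. The $o$th unit vector again shows that $\hat\theta\le1$.

**Theorem 3.** *Under these assumptions, let $(\alpha^*,\lambda^*)$ be feasible for $(\widehat V_I)$. Then $(\widehat P_I^+)$ has optimal value $\hat\theta$ if either of the following holds:*

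*(a) every feasible $(\alpha,\lambda)$ with $\alpha\preceq\alpha^*$ satisfies $\alpha^*\preceq\alpha$;*

*(b) $\alpha^*-X_o\in-\operatorname{Int}V^*$, and no feasible $(\alpha,\lambda)$ has $\alpha<\alpha^*$.*

Condition (a) is strong efficiency in the cone order; compare the nondominated solutions of Yu (1974). Condition (b) requires only componentwise weak efficiency, which follows from weak efficiency in the cone order. A single coordinate can no longer be changed freely, so the proof uses the usual device of moving along a segment.

**Proof.** The triple $(\hat\theta,\lambda^*,0)$ is feasible for $(\widehat P_I^+)$. Suppose that $(\theta,\lambda,\mu)$ is feasible with $\theta<\hat\theta$. Put $\bar\lambda=\lambda+\mu\lambda^*\in-K^*$ and $d=\alpha^*-X_o\succeq0$. Since $\alpha^*\succeq X_o\succeq0$, we have $X\lambda^*\preceq\hat\theta\alpha^*\preceq\alpha^*$. As in (1), it follows that

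$$X\bar\lambda\preceq\theta\alpha^*,\qquad Y\bar\lambda\succeq\beta,\qquad 1-e\bar\lambda\in C .$$

Thus $(\alpha,\bar\lambda)$ is feasible for $(\widehat V_I)$ whenever $\alpha\succeq X_o$ and $\hat\theta\alpha\succeq\theta\alpha^*$. Choose $\varepsilon\in(0,1)$ so small that $\gamma=(1-\varepsilon)\hat\theta-\theta\ge0$.

(a) The vector $\alpha=\alpha^*-\varepsilon d$ satisfies $X_o\preceq\alpha\preceq\alpha^*$ and

$$\hat\theta\alpha-\theta\alpha^*=(\hat\theta-\theta)X_o+\gamma d\succeq0 .$$

Hence $\alpha^*\preceq\alpha$, that is, $d\preceq0$. As also $d\succeq0$, we get $\theta d\preceq0$ whatever the sign of $\theta$. Therefore $X\bar\lambda\preceq\theta X_o$, and $(\theta,\bar\lambda)$ is feasible for $(\widehat P_I)$. This contradicts $\theta<\hat\theta$.

(b) Since $d$ is interior to $-V^*$, we may also take $\varepsilon$ so small that $d-\varepsilon X_o\succeq0$. Then $\alpha=\alpha^*-\varepsilon X_o$ satisfies $\alpha\succeq X_o$ and

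$$\hat\theta\alpha-\theta\alpha^*=\gamma X_o+(\hat\theta-\theta)d\succeq0 .$$

So $(\alpha,\bar\lambda)$ is feasible and $\alpha<\alpha^*$, a contradiction. □

The next example shows that (a) cannot be replaced by componentwise strong efficiency.

**Example 1.** Take the BCC model and the two units of Hadi-Vencheh et al. (2008, Table 1). Unit $A$ has inputs $(1,1)$ and output $2$, and unit $B$ has inputs $(3,5)$ and output $1$. Let $U=\mathbb R_+$ and $K=\mathbb R^2_+$, and let $V$ be generated by $(2,1)$ and $(1,2)$. Inputs are then compared through their images $(2x_1+x_2,\ x_1+2x_2)$. These are $(3,3)$ for $A$ and $(11,13)$ for $B$, so $B$ has index $\hat\theta=3/11$.

Raise the output of $B$ to $3/2$. The vector $\alpha^*=(5,4)$, whose image is $(14,13)$, is feasible for $(\widehat V_I)$ with $\lambda^*=(1,0)$. It minimizes $\alpha_1+2\alpha_2$, because $\alpha\succeq X_B$ forces this quantity to be at least $13$. It is therefore strongly efficient in the componentwise sense. Yet $(\widehat P_I^+)$ has optimal value $3/13\neq3/11$.

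## 5. An application

We illustrate the choice of input in Theorem 1 with department D11 in the CCR study of Hadi-Vencheh et al. (2008, Section 5), using their rounded figures. This department has $X_o=(191,19)$ and $\theta_I\approx0.87024$, and its outputs rise from $(61,11)$ to $(63,11)$. The reported strongly efficient solution is $\alpha^*\approx(191,\,19.36)$. It puts weight $1.1941$ on D2, with inputs $(29,6)$, and weight $0.8803$ on D7, with inputs $(83,11)$. For the triple $(\theta_I,\lambda^*,0)$ we obtain

$$z\approx(107.69,\ 16.85),\qquad \theta_IX_o\approx(166.22,\ 16.53).$$

The first estimated input lies on its lower bound, so the scaling argument of Section 1 is unavailable. The inequality $z_i\ge\theta_Ix_{io}$ selects the second input, and for this input $z_2/\theta_I\approx19.36\approx\alpha_2^*$, as the proof predicts.
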